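# Upgrades That Harm No Group: The Exponential Price of Monotone Relative Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximin relative improvement, the Kalai–Smorodinsky solution of fair learning, is recommended partly because richer models should help every group. We determine the worst-case cost of enforcing this. A function class grows in stages, one possibly randomized predictor serves all $m$ groups, and each release must leave every group at least a fraction $\gamma$ of its best earlier gain.

If the maximin value never falls below $\rho$, any $\gamma\le\rho$ comes for free. For any $\gamma>\rho$, we construct a Gaussian linear regression, with $2^{m-1}$ stages and widely varying signal strengths, in which some group's relative improvement must fall to about $(1+\gamma-\rho)^{-(m-1)}$. Conversely, given the gains of each new predictor, online randomized policies secure a fraction of the maximin value that is independent of the number of stages. The optimal fraction is $2^{-\Theta(m)}$ for every fixed $\gamma\in(0,1)$. For $\gamma=1$ it lies between $2^{-O(m\log m)}$ and $m2^{1-m}$. If gains may be withheld from chosen groups and $\rho>0$ is known, the best fraction valid for all $m$ at $\gamma=1$ is exactly $1/(1+\ln(1/\rho))$.

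## 1 Introduction

A deployed predictor is replaced many times as new features and larger models become available. Two demands on this process are natural. Each release should be fair, and no release should take away what a group already has. Can both be met?

Han, Banerjee and Sun (2026) measure fairness by *relative improvement*, the fraction of a group's achievable risk reduction that a predictor delivers. They identify its maximin with the Kalai–Smorodinsky (KS) bargaining solution. One of their arguments for it is individual monotonicity, which they read as an assurance that richer classes benefit all groups. That axiom, however, protects a group only when the other group's optimum is unchanged. A typical upgrade moves every optimum, and then the KS solution can make a group worse off.

A provider can instead split traffic between old and new models, accepting only part of the maximin value. Consider three groups and four successive models with the following risk reductions, where $B$ is large.

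| | Group 1 | Group 2 | Group 3 |
|---|---|---|---|
| Model 1 | $1$ | $1$ | $1$ |
| Model 2 | $B$ | $0$ | $1$ |
| Model 3 | $B^2$ | $B$ | $0$ |
| Model 4 | $B^3$ | $0$ | $0$ |

Suppose group 1 must always have relative improvement $c$. Each model then needs about a fraction $c$ of the traffic when it appears. At stage 2, model 1 must stay in service for group 2, so group 3 receives a windfall of $2c$. That windfall can never be withdrawn. At stage 4, models 1 and 2 therefore still need $2c$, model 3 needs $c$ for group 2, and model 4 needs $c$. Thus $c$ is at most about $1/4$, although every stage taken alone allows $1/3$.

Each further group can double this cost. It is less clear that the cost stays bounded when the groups are fixed and upgrades continue forever. We prove that it does.

1. **A sharp threshold.** When the maximin value stays at least $\rho$, KS releases preserve a fraction $\rho$ of all earlier gains. Preserving any larger fraction can force exponentially small relative improvement, even if the whole path is known in advance (Theorem 3.1). The hard paths are exponentially long, as they must be.
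2. **Guarantees for arbitrarily many upgrades.** Given population gains, online randomized policies attain a fraction of the maximin value that depends only on $m$ and $\gamma$ (Theorem 4.1). For fixed $\gamma<1$, this matches the impossibility result up to the base of the exponential. For exact monotonicity, a factor $\log m$ remains in the exponent.
3. **The role of withholding.** If the provider may deny gains to chosen groups, the cost of tracking the KS point is logarithmic, and we find the exact constant (Theorem 4.3). On the classical bargaining domain, every Pareto optimal, symmetric and scale invariant solution still costs a factor of at least $m/2$ (Proposition 4.4).

## 2 Problem Formulation

Group $g\in\{1,\dots,m\}$ has risk $R_g(f)=\mathbf E_{P_g}[\ell(Y,f(X))]$. Given a baseline $f_0$, its *gain* is $u_g(f)=R_g(f_0)-R_g(f)$. We write $u(f)$ for the vector of gains and compare vectors componentwise.

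An *upgrade path* is a finite or infinite sequence of classes $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ with $f_0\in\mathcal F_1$. At stage $t$, the ideal gain, relative improvement and maximin value are
$$
b_{t,g}=\sup_{f\in\mathcal F_t}u_g(f),\qquad
\rho_{t,g}(f)=\frac{u_g(f)}{b_{t,g}},\qquad
\rho_t^*=\max_{f\in\mathcal F_t}\min_g\rho_{t,g}(f).
$$
We assume that $0<b_{t,g}<\infty$ and that the last maximum is attained at some $f_t^*$. Since the baseline is available, $u(f_t^*)\ge\rho_t^*b_t\ge0$. We do not assume convexity.

A *release* $\pi_t$ is a lottery over $\mathcal F_t$, drawn independently of the individual and the group. Its gains and relative improvements are expectations. A policy is *online* if $\pi_t$ depends only on the first $t$ stages.

**Definition 2.1 (Safe releases).** For $\gamma\in(0,1]$, a sequence of releases is *$\gamma$-safe* if
$$u(\pi_t)\ge\gamma\,u(\pi_s)\ge0\qquad\text{for all }s\le t.$$
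It *attains the fraction $c$* if $\min_g\rho_{t,g}(\pi_t)\ge c\rho_t^*$ for all $t$. Let $c^*(m,\gamma)$ be the supremum of the fractions that can be attained $\gamma$-safely on every upgrade path with $m$ groups.

For $\gamma=1$, no group's risk ever increases. For $\gamma<1$, the comparison is with every earlier release, so small losses cannot accumulate.

### 2.1 Related Work

**Monotonicity in Bargaining.** The conflict between efficiency and monotonicity goes back to Luce and Raiffa (1957). Kalai and Smorodinsky (1975) weaken monotonicity, while Kalai (1977) keeps it and gives up scale invariance; see also Thomson and Myerson (1980). Roth (1979) shows that the KS axioms are inconsistent for three or more players, and Imai (1983) gives a leximin replacement. These results decide which axioms can hold exactly, usually assuming that utility can be freely discarded. We ask how much of the KS value survives when monotonicity is imposed. We know of no earlier bounds that are uniform in the number of stages and dispense with free disposal.

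**Model Updates.** Bansal et al. (2019) and Yan et al. (2021) study updates that introduce few new errors. Bousquet et al. (2022) make a single expected risk monotone in the sample size. Globus-Harris, Kearns and Roth (2022) obtain groupwise monotone updates by patching a model on groups that can be identified from the features. In our hard instances, the features carry no information about the group.

**Online Fair Division.** Kash, Procaccia and Shah (2014) and Friedman, Psomas and Vardi (2015) limit what can be taken from earlier agents as new ones arrive. The harmonic sum in Theorem 4.3 is familiar from such models. Closest to our constraint, Huang and Teh (2026) allow goods to be reassigned provided that their owners' values do not fall. Those models concern private goods. A shared predictor cannot be given to one group alone, and this produces the exponential cost.

## 3 The Price of Safe Upgrades

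The KS solution offers some protection automatically. If $\rho_t^*\ge\rho$ at every stage, then for $s\le t$,
$$u(f_t^*)\ge\rho\,b_t\ge\rho\,b_s\ge\rho\,u(f_s^*).$$
Releasing $f_t^*$ is therefore $\gamma$-safe for every $\gamma\le\rho$. Any stronger protection is exponentially expensive in the worst case.

**Theorem 3.1 (Exponential loss beyond the threshold).** Let $m\ge2$ and $T=2^{m-1}$.

1. *Linear regression.* Let $0\le\rho<\gamma\le1$ and $c>(1+\gamma-\rho)^{-(m-1)}$. Take squared loss, $f_0=0$, $X\sim\mathcal N(0,I_T)$ in every group, and $Y=\beta_g^\top X+\epsilon$ with independent standard Gaussian noise. Let $\mathcal F_t$ consist of the predictors $\theta^\top x$ that use the first $t$ features and have $\|\theta\|_1\le1$. There are vectors $\beta_g$ with positive entries such that $\rho_t^*\ge\max\{\rho,1/m\}$ for all $t\le T$, yet every $\gamma$-safe sequence satisfies
$$\min_{t,g}\rho_{t,g}(\pi_t)<c.$$
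This remains true if releases may add independent mean-zero noise with the same law for all groups.

2. *Binary classification.* Let $c>2^{-(m-1)/2}$. Take zero-one loss, a constant baseline, and $X$ uniform on $\{\pm1\}^T$ in every group. Let $\mathcal F_t$ consist of all randomized classifiers using the first $t$ features. There are label distributions such that $\rho_t^*\ge1/m$ for all $t\le T$, yet every $1$-safe sequence satisfies $\min_{t,g}\rho_{t,g}(\pi_t)<c$.

For example, every stage may contain a predictor that gives every group 99% of its ideal gain, while forbidding regressions drives some group's share down to about $1.01^{-(m-1)}$. The theorem covers every safe policy, including the one that bargains afresh with the deployed model as the new baseline. Part 2 shows that the effect does not depend on a norm constraint.

**Remark 3.2 (What a hard path requires).** Our paths are long, and their ideal gains span many orders of magnitude. Both properties are necessary. With $T$ stages, giving each $f_t^*$ a permanent weight $1/T$ is $1$-safe and attains the fraction $1/T$.

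Suppose instead that each ideal gain grows by a factor of at most $R$ and that $\rho_t^*\ge\rho$. Add $f_t^*$ at the first stage, and again whenever some ideal gain has doubled since the last addition. There are at most $N=1+m\log_2R$ additions. Permanent weights $1/N$ then give relative improvement at least $\rho/(2N)$.

## 4 Fairness Guarantees along an Upgrade Path

### 4.1 No-Harm Guarantee

The policies in Remark 3.2 never retire a model, so they eventually run out of traffic. A guarantee for unlimited upgrades must retire models while replacing what each group gained from them, including its windfalls.

**Theorem 4.1 (Safe releases for arbitrarily many upgrades).** Predictors $f_1,f_2,\dots$ arrive one at a time, together with their gain vectors $u(f_t)\ge0$. For every $\gamma\in(0,1]$, an online policy produces $\gamma$-safe lotteries $\pi_t$ over $\{f_0,f_1,\dots,f_t\}$ that put weight at least $c_{m,\gamma}$ on $f_t$, where
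$$
c_{m,\gamma}=\frac12\Big(\frac{1-\gamma}{2-\gamma}\Big)^m\quad(\gamma<1),\qquad c_{m,1}=(3m)^{-5m}.
$$
In particular, $u(\pi_t)\ge c_{m,\gamma}\,u(f_t)$ for all $t$.

For $\gamma<1$, the policy keeps $m+1$ models with weights that increase geometrically with age. Each group may veto the retirement of one model, so some model can always be retired. For $\gamma=1$, even tiny windfalls must be cancelled exactly. The policy does this by recursive Gaussian elimination on the groups whose gains are currently growing slowly.

The theorem applies to any individually rational bargaining solution. Taking $f_t=f_t^*$, and using Theorem 3.1 with $\rho=0$, gives our main conclusion.

**Corollary 4.2 (The optimal fraction).** For $m\ge2$ and $\gamma\in(0,1)$,
$$
\frac12\Big(\frac{1-\gamma}{2-\gamma}\Big)^m\le c^*(m,\gamma)\le\frac{m}{(1+\gamma)^{m-1}},
\qquad
(3m)^{-5m}\le c^*(m,1)\le\frac m{2^{m-1}}.
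$$
The lower bounds are attained online. The upper bounds hold even when the path is known in advance.

### 4.2 When Gains Can Be Withheld

Suppose the provider observes group membership and may fall back to the baseline with a probability that depends on the group. Every gain vector between $0$ and $u(\pi)$ then becomes achievable. We call this *withholding*. It is the free disposal of bargaining theory, and a form of the levelling down criticized by Mittelstadt, Wachter and Russell (2023).

**Theorem 4.3 (Exact price with withholding).** Fix $\rho\in(0,1]$ and allow withholding. On paths with $\rho_t^*\ge\rho$ for all $t$, a $1$-safe online policy that knows $\rho$ attains the fraction
$$\frac1{1+\ln(1/\rho)}.$$
No larger fraction can be attained $1$-safely for all $m$ and all such paths, even with advance knowledge of the path.

On the paths of Theorem 3.1, withholding thus raises the attainable fraction from exponentially small to at least $1/(1+\ln m)$.

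### 4.3 Comparison with Alternative Bargaining Solutions

The classical domain consists of the compact convex sets $S\subset\mathbb R_+^m$ that have nonempty interior and are comprehensive, meaning closed under decreasing coordinates within $\mathbb R_+^m$. Averaging the groups' favorite points shows that the maximin value is at least $1/m$ on this domain. The proof of Theorem 4.3 therefore tracks the KS point $\rho_t^*b_t$ monotonically within a factor $1+\ln m$. This point is in general only weakly Pareto optimal, and the next result shows that the distinction matters.

**Proposition 4.4 (Pareto optimal solutions).** Let $m\ge2$. Let $\varphi$ select a Pareto optimal point from each set in the classical domain, and suppose it commutes with permutations and positive rescalings of coordinates. For every $c>2/m$, there is a chain $S_1\subseteq\dots\subseteq S_{m-1}$ with no nondecreasing sequence $x_t\in S_t$ satisfying $x_t\ge c\,\varphi(S_t)$. For $c=1/m$, such a sequence exists on every chain.

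This covers the Nash (1950) solution and the leximin refinement of KS. Under free disposal, the KS point can be tracked at exponentially smaller cost than either.

## 5 Empirical Estimator

Let $\hat u_{t,g}$ be the empirical gain computed from the data available at stage $t$, and let $\hat f_t$ be an empirical maximin predictor in $\mathcal F_t$. We run the policy of Theorem 4.1 on the vectors $\hat u_t(\hat f_t)$. These are nonnegative because the baseline has empirical gain zero.

**Proposition 5.1 (Estimated gains).** Let $\Delta=\min_gb_{1,g}$ and $\varepsilon<\Delta$. On the event that $|\hat u_{t,g}(f)-u_g(f)|\le\varepsilon$ for all $t$, $g$ and $f\in\mathcal F_t$, the releases satisfy, for all $s\le t$ and all $g$,
$$
u_g(\pi_t)\ge\gamma\,u_g(\pi_s)-2\varepsilon,\qquad
\rho_{t,g}(\pi_t)\ge c_{m,\gamma}\,\rho_t^*-\frac{4\varepsilon}{\Delta}.
$$

The event can be controlled by the uniform concentration assumption of Han et al. (2026, Section 5) and a union bound over stages and groups. On this event, errors do not add up across releases. The second inequality is informative only when $\varepsilon/\Delta$ is small compared with $c_{m,\gamma}\rho_t^*$.

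## 6 Discussion

A ban on regressions turns every accidental benefit into a permanent obligation. Meeting one obligation creates further accidental benefits, and the cost can double with each group. The cost is nevertheless bounded however long upgrades continue, and it becomes logarithmic if windfalls can be withheld.

There is also a way to obtain the logarithmic bound without withholding anything. A provider can announce a floor for each group's gain and promise never to lower the floors. The lotteries in the proof of Theorem 4.3 meet such floors without using group membership, although realized gains may fluctuate above them.

Two questions remain open. We have not determined whether $c^*(m,1)=2^{-\Theta(m)}$. Our policies also use lotteries, and we do not know whether deterministic releases in convex classes admit a guarantee independent of the number of stages.

## A Proof of Theoretical Results

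### A.1 The Price of Safe Upgrades

In this subsection, groups are numbered $j=0,\dots,m-1$, and stages and features are numbered $t=0,\dots,T-1$. A *level-$j$ block* is a set of stages with a common value of $\lfloor t/2^j\rfloor$. For $j\ge1$, a level-$j$ block $I$ consists of an earlier half $I^-$ and a later half $I^+$, both of level $j-1$.

For parameters $r\in[0,\gamma)$ and $B>1$, put
$$
L_{t,j}=B^{\,jT+\lfloor t/2^j\rfloor+1},\qquad
v_{t,j}=\begin{cases}rL_{t,j}&\text{if }j\ge1\text{ and }t\text{ is in the later half of its level-}j\text{ block},\\ L_{t,j}&\text{otherwise.}\end{cases}
$$
Then $\max_{s\le t}v_{s,j}=L_{t,j}$. Moreover, $v_{s,j}\le L_{t,j}/B$ whenever $s$ precedes the level-$j$ block of $t$.

**Lemma A.1.** Let $W\ge1$, $c\in(0,1]$ and $\kappa=1+\gamma-r$. Suppose that
$$x_{t,j}=\sum_{s\le t}\theta^t_sv_{s,j}-q_t,\qquad\|\theta^t\|_1\le W,\qquad q_t\ge0.$$
If $x_{t,0}\ge c(L_{t,0}-1)$ and $x_{t,j}\ge\gamma x_{s,j}$ for all $j$ and $s\le t$, then
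$$\kappa^{m-1}\,(c-3mW/B)\le W.$$

*Proof.* For a block $I$ with last stage $t$, define $\mu(I)=\sum_{s\in I}\theta^t_s$. The condition on group 0 gives
$$\mu(\{t\})=\theta^t_t\ge c-2W/B.$$
It also gives $x_{t,0}\ge0$, hence $q_t\le WB^T$. Therefore $q_t/L_{t,j}\le W/B$ for $j\ge1$.

Let $I$ have level $j\ge1$. Let $t^-$ and $t^+$ be the last stages of its two halves, and let $L$ be the common value of $L_{t,j}$ on $I$. Then
$$
\frac{x_{t^-,j}}L\ge\mu(I^-)-\frac{2W}B,\qquad
\frac{x_{t^+,j}}L\le\mu(I)-(1-r)\mu(I^+)+\frac WB.
$$
Since $x_{t^+,j}\ge\gamma x_{t^-,j}$,
$$\mu(I)\ge\gamma\,\mu(I^-)+(1-r)\,\mu(I^+)-3W/B.$$
As $\kappa\ge1$, induction gives $\mu(I)\ge\kappa^j\big(c-3(j+1)W/B\big)$ for every level-$j$ block. The unique block of level $m-1$ has $\mu\le W$. ∎

**Proof of Theorem 3.1.** Relative improvement never exceeds 1, so assume $c\le1$.

*Part 1.* Choose $r\in(\rho,\gamma)$ with $c(1+\gamma-r)^{m-1}>1$. Give group $j$ the coefficient $v_{s,j}/2>0$ on feature $s$. Its gain is
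$$u_j(\theta)=\sum_s\theta_sv_{s,j}-\|\theta\|_2^2,$$
so $L_{t,j}-1\le b_{t,j}\le L_{t,j}$.

The coordinate vector $e_t$ gives every group at least $rL_{t,j}-1$. This is at least $\rho L_{t,j}$ once $B\ge1/(r-\rho)$. Next, choose for each group a feature $s\le t$ with $v_{s,j}=L_{t,j}$, and average the $m$ coordinate vectors. Every $v_{s,j}$ is at least $rB$, so group $j$ gains at least
$$\frac{L_{t,j}}m+\frac{m-1}m\,rB-1.$$
This is at least $L_{t,j}/m$ once $B\ge2/r$. Hence $\rho_t^*\ge\max\{\rho,1/m\}$.

The gains of any release have the form in Lemma A.1 with $W=1$. Here $\theta^t$ is the mean parameter, and $q_t$ is the mean of $\|\theta\|_2^2$ plus the variance of any added noise. A $\gamma$-safe sequence that always gave group 0 relative improvement at least $c$ would satisfy the hypotheses of the lemma. For large $B$, this contradicts $c\kappa^{m-1}>1$.

*Part 2.* Take $r=0$ and $\gamma=1$. Let $Y\in\{\pm1\}$ satisfy $\mathbf E_j[Y\mid X]=\delta\sum_sv_{s,j}X_s$, with $\delta>0$ small enough that the right side lies in $[-1,1]$. A constant classifier has error $1/2$. A classifier with mean prediction $f(X)\in[-1,1]$ has gain
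$$\frac\delta2\sum_s\theta_sv_{s,j},\qquad\theta_s=\mathbf E[f(X)X_s].$$
At stage $t$ we have $\theta_s=0$ for $s>t$. Bessel's inequality gives $\|\theta\|_2\le1$, so $\|\theta\|_1\le\sqrt T$.

Group $j$'s optimal classifier, $\operatorname{sign}(\sum_{s\le t}v_{s,j}X_s)$, is nondecreasing in every feature. It therefore has $\theta\ge0$ and harms no group. The uniform lottery over these $m$ classifiers shows that $\rho_t^*\ge1/m$.

Divide all gains by $\delta/2$. The classifier $X_t$ shows that $b_{t,0}\ge L_{t,0}$. If a $1$-safe sequence always gave group 0 relative improvement at least $c$, Lemma A.1 would apply with $W=\sqrt T$, $q_t=0$ and $\kappa=2$. For large $B$, this contradicts $c\,2^{m-1}>\sqrt T$. ∎

### A.2 Proof of Theorem 4.1 for $\gamma<1$

Put $A=1+1/(1-\gamma)$ and $C=\sum_{r=0}^mA^r\le2A^m$. The policy keeps a list $(p_0,\dots,p_m)$ of predictors, initially all equal to $f_0$. It releases $p_r$ with probability $A^r/C$.

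For a group $g$, write $a_r=A^ru_g(p_r)\ge0$. Call a position $k$ an *anchor* for $g$ if
$$a_i\le(A-1)\sum_{k\le r<i}a_r\qquad\text{for every }i>k.\tag{1}$$
Position $m$ is always an anchor. Let $k_g$ be the smallest anchor, and put $\Phi_g=\sum_{r\ge k_g}a_r$.

When $f_t$ arrives, choose a position $i\notin\{k_1,\dots,k_m\}$. One exists because there are $m+1$ positions. Delete $p_i$, move $p_0,\dots,p_{i-1}$ up one position, and put $f_t$ in position 0. The new predictor has weight $1/C\ge c_{m,\gamma}$.

**The quantity $\Phi_g$ never decreases.** Write $k=k_g$. If $i<k$, the entries from position $k$ onward are unchanged. So $k$ remains an anchor, and $\Phi_g$ cannot fall.

If $i>k$, the new entries in positions $k+1,\dots,i$ have sum
$$A\sum_{k\le r<i}a_r\ \ge\ \sum_{k\le r\le i}a_r,\tag{2}$$
by (1). We check that $k+1$ is an anchor of the new list. Its conditions at positions up to $i$ are old conditions multiplied by $A$. Its conditions at later positions follow from the old ones and (2). By (2) again, the sum from position $k+1$ onward is at least the old $\Phi_g$.

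**The quantity $\Phi_g$ is at least $\gamma\sum_ra_r$.** Start with $k^0=0$. If $k^\ell$ is not an anchor, choose $k^{\ell+1}>k^\ell$ at which (1) fails. This process ends at an anchor $k$. Adding the failed inequalities gives
$$\sum_{r<k}a_r\le\frac1{A-1}\sum_{\ell\ge1}a_{k^\ell}\le(1-\gamma)\sum_ra_r.$$
The claim follows because $k_g\le k$.

Since $Cu_g(\pi_t)$ equals $\sum_ra_r$ at stage $t$, we obtain for $s\le t$
$$Cu_g(\pi_t)\ge\Phi_g(t)\ge\Phi_g(s)\ge\gamma\,Cu_g(\pi_s).\qquad∎$$

### A.3 Proof of Theorem 4.1 for $\gamma=1$

Elimination creates negative entries, so we prove a statement about signed vectors. Recursion through nested phases is a familiar device in online algorithms, used for example by Fiat and Ricklin (1994). Write $a^+=\max\{a,0\}$ and $M_n=125^n(n!)^5$.

**Lemma A.2.** For every $n\ge0$, there is an online procedure that reads $v_1,v_2,\ldots\in\mathbb R^n$ and outputs combinations $x_t=\sum_{s\le t}\lambda_{t,s}v_s$ with the following properties. Put $x_0=0$ and $\nu_i(t)=\max_{s\le t}(-v_{s,i})^+$.

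1. All coefficients are nonnegative, $\lambda_{t,t}\ge1$, and $\sum_s\lambda_{t,s}\le M_n$.
2. For every coordinate $i$ and time $t$,
$$\sum_{s\le t}(x_{s-1,i}-x_{s,i})^+\le M_n\,\nu_i(t).$$

To deduce the theorem, apply the lemma to $v_t=u(f_t)\ge0$. Then $\nu=0$, so $x_t$ is nondecreasing. Release $f_s$ with probability $\lambda_{t,s}/M_m$, and $f_0$ with the remaining probability. The gain vector is $x_t/M_m$, and $M_m\le(3m)^{5m}$.

*Proof of Lemma A.2.* For $n=0$, put weight 1 on the current input. For $n\ge1$, set
$$M=M_{n-1},\qquad K=8n,\qquad Z=18n^3M,\qquad\sigma_i(t)=\max_{s\le t}|v_{s,i}|.$$

**Epochs.** The first epoch starts at time 1. For an epoch starting at $t_0$, put $\tau_i=\sigma_i(t_0)$. For each $j$, choose $p^j\in\{v_1,\dots,v_{t_0}\}$ with $|p^j_j|=\tau_j$, and put $h=\sum_jp^j$. Then $|p^j_i|\le\tau_i$ and $|h_i|\le n\tau_i$.

The epoch continues as long as some $j$ satisfies $\sigma_j(t)\le K\tau_j$. The first time at which none does starts the next epoch. Consequently, every coordinate of $\tau$ grows by a factor of at least $K$ from one epoch to the next.

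**Phases.** Within an epoch, *phase $j$* is the possibly empty interval of times at which $j$ is the smallest index with $\sigma_j(t)\le K\tau_j$. During this phase, put
$$w_t=v_t-\alpha_tp^j,\qquad\alpha_t=v_{t,j}/p^j_j,$$
with $\alpha_t=0$ if $\tau_j=0$. Then $|\alpha_t|\le K$ and $w_{t,j}=0$. Feed these vectors to a fresh copy of the procedure for $n-1$ coordinates, omitting coordinate $j$. When the phase ends, freeze that copy's output.

Let $y_t\in\mathbb R^n$ be the sum of the latest outputs of the copies started in this epoch, with $y_{t_0-1}=0$. Put $D_{t,i}=(y_{t-1,i}-y_{t,i})^+$. There are at most $n$ copies, and their inputs satisfy
$$w_{t,i}\ge-\nu_i(t)-K\tau_i,\qquad|w_{t,i}|\le\sigma_i(t)+K\tau_i.$$
The induction hypothesis therefore gives
$$
\sum_{s=t_0}^tD_{s,i}\le nM\big(\nu_i(t)+K\tau_i\big),\qquad
|y_{t,i}|\le nM\big(\sigma_i(t)+K\tau_i\big).\tag{3}
$$

**Output.** Call coordinate $i$ *protected at $t$* if $2n\,\nu_i(t)\le\tau_i$. It is then also protected at all earlier times of the epoch. Set $z_{t_0-1}=0$ and
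$$
z_t=z_{t-1}+\sum_{\substack{i\text{ protected at }t\\ \tau_i>0}}\frac{2D_{t,i}}{\tau_i},
\qquad x_t=(Z+z_t)h+y_t.
$$
For each $i$, apply (3) at the last time up to $t$ at which $i$ is protected. This gives
$$0\le z_t\le2n^2M(K+1)\le Z.$$

**Property 1.** Expand each $w_s$ as $v_s-\alpha_sp^j$. The terms $v_s$ receive nonnegative weights of total at most $nM$, and $v_t$ receives at least 1. Each $p^j$ receives a further weight between $Z-KM\ge0$ and $2Z+KM$. The total weight is at most
$$nM+n(2Z+KM)\le45n^4M\le M_n.$$

**The change of epoch.** Split the step at $t_0$ into a *reset* from $x_{t_0-1}$ to $Zh$, followed by an ordinary step from $Zh$ to $x_{t_0}$. Splitting a step cannot reduce the total decrease of a coordinate.

If there is a preceding epoch, its scale vector $\tau'$ satisfies $\tau'\le\tau/K$. Also $\sigma(t_0-1)\le\tau$. Applying (3) to that epoch,
$$
|x_{t_0-1,i}|\le2Zn\tau_i'+nM(\tau_i+K\tau_i')\le(Z/4+2nM)\,\tau_i\le Z\tau_i/2.\tag{4}
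$$
The final bound also holds in the first epoch, since $x_0=0$.

**Protected coordinates do not decrease.** Suppose $i$ is protected at $t$. If $\tau_i=0$, then $h_i=0$, (4) gives $x_{t_0-1,i}=0$, and (3) gives $D_{t,i}=0$. So there is no decrease.

If $\tau_i>0$, then $\nu_i(t_0)<\tau_i$, which forces $p^i_i=+\tau_i$. Hence
$$h_i\ge\tau_i-(n-1)\nu_i(t_0)\ge\tau_i/2.$$
By (4), the reset does not decrease coordinate $i$. The ordinary step at time $t$ changes it by at least
$$\frac{2D_{t,i}}{\tau_i}\cdot\frac{\tau_i}2-D_{t,i}=0.$$

**Property 2.** Fix $i$ and a horizon $t$. Let $\tau^e$ be the scale vector of epoch $e$, and let $t_e$ be its last time not exceeding $t$. The decrease of coordinate $i$ during this epoch has three sources:

- The reset contributes at most $(Z/2+Zn)\tau^e_i$.
- The growth of $z$ contributes at most $Zn\tau_i^e$.
- The changes in $y$ contribute at most $nM(\nu_i(t_e)+K\tau_i^e)$.

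Their sum is at most
$$53n^4M\tau_i^e+nM\nu_i(t_e).\tag{5}$$

If $i$ is protected at all times up to $t$, it never decreases. Otherwise, let $E$ be the last epoch in which it is unprotected at some time up to $t$. Later epochs contribute nothing, and $\tau_i^E<2n\nu_i(t)$. Since the scales grow by a factor of at least 8,
$$\sum_{e\le E}\tau_i^e\le\frac87\tau_i^E\le\frac{16}7\,n\,\nu_i(t).$$
Also $\nu_i(t_e)\le\tau_i^{e+1}$ for $e<E$, and $\nu_i(t_E)\le\nu_i(t)$. Summing (5) over $e\le E$ bounds the total decrease by
$$54n^4M\cdot\frac{16}7\,n\,\nu_i(t)+nM\nu_i(t)\le125n^5M\nu_i(t)=M_n\nu_i(t).\qquad∎$$

### A.4 Withholding and Alternative Solutions

**Proof of Theorem 4.3.** Put $C=1+\ln(1/\rho)$ and $x_t=C^{-1}\max_{s\le t}\rho_s^*b_s$, with the maximum taken componentwise. This sequence is nondecreasing, is computed online, and satisfies $x_t\ge\rho_t^*b_t/C$. With withholding, it suffices to find a lottery whose gains dominate $x_t$.

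List the stages $s\le t$ at which $\rho_s^*$ exceeds every later value up to $t$, as $t_1<\dots<t_k=t$. Put $r_i=\rho_{t_i}^*$ and $r_{k+1}=0$. The $r_i$ are decreasing. Since $b_s$ is nondecreasing, each $\rho_s^*b_s$ with $s\le t$ is dominated by some $r_ib_{t_i}$.

Let $\lambda_i=1-r_{i+1}/r_i$. For every $i$,
$$\sum_\ell\lambda_\ell\,u(f_{t_\ell}^*)\ge\sum_{\ell\ge i}(r_\ell-r_{\ell+1})\,b_{t_i}=r_ib_{t_i}.$$
Moreover,
$$\sum_i\lambda_i\le1+\sum_{i<k}\ln\frac{r_i}{r_{i+1}}\le C.$$
The required lottery puts weight $\lambda_i/C$ on $f_{t_i}^*$ and the rest on $f_0$.

For optimality, let $n=\lceil\rho m\rceil$ and $\delta=m^{-2}$, and index the stages by $t=n,\dots,m$. At stage $t$ there is one action for each $n$-element subset of $\{1,\dots,t\}$. It gives gain 1 to the groups in the subset and gain $\delta$ to the rest. These gains are realized by constant predictors, with $Y$ equal to the group index and loss equal to one minus the gain. Let $\mathcal F_t$ consist of the lotteries over these actions and the baseline.

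The uniform lottery over the actions shows that $\rho_t^*\ge n/t\ge\rho$. A $1$-safe sequence attaining the fraction $c$ must finally give at least $c$ to each of the first $n$ groups, and at least $cn/t$ to each group $t>n$. Total gain never exceeds $n+m\delta$, so
$$c\Big(1+\sum_{t=n+1}^m\frac1t\Big)\le1+\frac1{mn}.$$
Letting $m\to\infty$ gives $c\le1/(1+\ln(1/\rho))$. ∎

**Proof of Proposition 4.4.** As in Roth (1979), we use symmetry and Pareto optimality to force a windfall. Fix $\eta\in(0,1)$. Put $\delta_{m-1}=1$ and $\delta_{t-1}=\eta\delta_t/(m-1)$. For $1\le t\le m-1$, define
$$
w^t_g=\frac1{m-1}\ \ (g<t),\qquad w^t_t=\frac{m-t}{m-1},\qquad w^t_g=\frac{\delta_t}{m-1}\ \ (g>t).
$$
Let $U_t$ be the comprehensive convex hull of $w^t$, the vectors $e_g$ for $g<t$, and the vectors $\delta_te_g$ for $g>t$.

Divide the coordinates $g>t$ by $\delta_t$. The resulting set is invariant under permutations that fix $t$. Its points $z$ satisfy $\sum_{g\ne t}z_g\le1$ and $z_t\le w_t^t$. Symmetry and scale invariance therefore give $\varphi(U_t)\le w^t$, and Pareto optimality gives $\varphi(U_t)=w^t$.

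Every $u\in U_t$ satisfies $\sum_{g\le t}u_g\le1$, and $u_g\le\delta_t$ for $g>t$. Split a point of $U_{t-1}$ into its first $t-1$ coordinates and the remainder. The first part belongs to $U_t$, and the remainder is at most $\eta w^t$. Hence $U_{t-1}\subseteq(1+\eta)U_t$, so the sets $S_t=(1+\eta)^tU_t$ are nested.

A nondecreasing sequence with $x_t\in S_t$ and $x_t\ge c\varphi(S_t)$ satisfies
$$\frac{cm}2=c\sum_{t=1}^{m-1}\frac{m-t}{m-1}\le\sum_{t=1}^{m-1}x_{m-1,t}\le(1+\eta)^{m-1}.$$
This is impossible when $c>2/m$ and $\eta$ is small.

Finally, on any chain, $m^{-1}\max_{s\le t}\varphi(S_s)$ is nondecreasing. It is dominated by an average of $m$ points of $S_t$, so it belongs to $S_t$. ∎

### A.5 Empirical Estimator

**Proof of Proposition 5.1.** Let $\hat x_t$ be the gain vector of $\pi_t$ computed from the estimates given to the policy. Then $|\hat x_{t,g}-u_g(\pi_t)|\le\varepsilon$ and $\hat x_t\ge\gamma\hat x_s$. This proves the first inequality.

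Each empirical ideal gain is within $\varepsilon$ of $b_{t,g}\ge\Delta$. If $\rho_t^*\ge2\varepsilon/\Delta$, evaluating the empirical objective at $f_t^*$ shows that its maximum is at least
$$\min_g\frac{\rho_t^*b_{t,g}-\varepsilon}{b_{t,g}+\varepsilon}\ge\rho_t^*-\frac{2\varepsilon}\Delta.$$
Consequently,
$$\hat u_{t,g}(\hat f_t)\ge\Big(\rho_t^*-\frac{2\varepsilon}\Delta\Big)(b_{t,g}-\varepsilon)\ge\Big(\rho_t^*-\frac{3\varepsilon}\Delta\Big)b_{t,g}.$$
If $\rho_t^*<2\varepsilon/\Delta$, the final bound holds because $\hat u_{t,g}(\hat f_t)\ge0$. The second inequality now follows from $u_g(\pi_t)\ge c_{m,\gamma}\,\hat u_{t,g}(\hat f_t)-\varepsilon$. ∎
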